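# Causal Imputation beyond Linear SCMs: Which Mechanisms Induce Latent Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal imputation asks for the missing entries of a matrix of outcomes whose rows are actions and whose columns are contexts. Ribot, Squires and Uhler (2024) proved that counterfactual outcomes of a linear structural causal model (SCM) follow a latent factor model. They also suggested that some polynomial structure may be needed for this to happen. We replace linearity by a necessary and sufficient condition. Under their actions, a continuous SCM with invertible, fully supported noise induces a factor model exactly when every ancestor of the outcome has a mechanism that is polynomial in its non-root parents and a finite sum of products in its remaining arguments. If actions can only clamp variables, polynomials are no longer necessary. For analytic additive-noise SCMs we characterize this case too, for any outcome and any number of targets, in terms of exponential polynomials. Finally, we find the exact worst-case rank for polynomial models of degree $d$, which equals the known bound when $d=1$.

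## 1 Introduction

Suppose that some drugs have been tested on some cell types, and we wish to predict the results of the remaining experiments. This is an instance of *causal imputation* (Squires et al., 2022). Estimators such as Synthetic Interventions (SI; Agarwal et al., 2020) rely on a *latent factor model* (LFM): the mean outcome of action $i$ in context $j$ is $U_i\mathbf w_j$, where the dimension of $\mathbf w_j$ does not grow with the number of actions and contexts.

Ribot et al. (2024) derived this assumption from a causal model. They treat a context as information about the initial state of an SCM, an action as an intervention, and the outcome as the resulting counterfactual. Their Theorem 1 says that a linear SCM on $q$ variables gives an LFM of rank at most $q+1$, including a fixed action effect. Since mechanisms such as dose responses are seldom linear, we ask:

> *Exactly which SCMs induce a latent factor model?*

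**Organization of the paper and contributions.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains our results.

- For the actions of Ribot et al. and any set of measured variables, Theorem 1 gives a necessary and sufficient condition on the mechanisms. The noise may be non-additive and dependent.
- For perfect interventions on at most $s$ nodes of an analytic additive-noise SCM, Theorem 2 gives a necessary and sufficient condition for every $s$. Theorem 3 turns it into an explicit list of mechanisms when targets are unrestricted and the measured set contains its ancestors.
- Theorem 4 gives sharp ranks for polynomial models. It also answers a question of Ribot et al. about polynomial links when the targets vary between actions.

Section 5 gives examples that separate the results. Full proofs are in the Appendix.

## 2 Related Work

**Factor Models Derived from Causal Models.** Squires et al. (2022) obtained an LFM from a linear SCM whose weights depend on the context. The closest work to ours is Ribot et al. (2024), whose counterfactual model we use. Besides the linear theorem, their Appendix E treats a polynomial link over a linear SCM when all actions share the same targets, and leaves varying targets open. It also gives one example, with outcome $\exp(AC)$, that has no low-rank model. Shi et al. (2022) derive an LFM for synthetic controls from invariant mechanisms whose causes take finitely many values. These works give sufficient conditions. We know of no earlier characterization.

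**Assumed and Approximate Factor Models.** Jiralerspong et al. (2024) and Agarwal et al. (2026) extend SI-type estimators while taking a factor model as given. Udell and Townsend (2019) show that smooth latent variable models have approximately low rank, with a rank that depends on the accuracy. We study exact factorizations.

**Functional Equations.** A continuous $\varphi$ for which $\varphi(x+y)$ is a finite sum of products $u(x)v(y)$ is an exponential polynomial (Levi-Civita, 1913; Anselone and Korevaar, 1964). Laczkovich (2004) and Almira and Shulman (2016) study generalizations, and our Lemma 4 is a variant with variable coefficients. Lemma 3 adapts the smoothing and slope-differentiation argument of Leshno et al. (1993). Lemma 2 is standard linear algebra (see Neuman, 1990), and Lemma 5 rests on a theorem of Ax (1971).

| Result | Actions | Condition for an LFM | Necessary |
|---|---|---|---|
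| Ribot et al., Theorem 1 | linear | linear mechanisms | no |
| Ribot et al., Appendix E | do, common targets | linear SCM, polynomial link | no |
| Theorem 1 | linear | mechanisms of polynomial type | yes |
| Theorems 2 and 3 | perfect | exponential polynomial structure | yes |

*Table 1: Conditions for an exact LFM. Necessity holds under Assumption 1 for Theorem 1 and under Assumption 2 for Theorems 2 and 3.*

## 3 Background and Setup

### 3.1 Structural Causal Models

Fix a DAG on $[q]=\{1,\dots,q\}$, numbered in topological order. A node is a *root* if it has no parents, and *internal* otherwise. Every node counts as its own ancestor. An SCM consists of a law for the noise $\varepsilon\in\mathbb R^q$ and continuous mechanisms
$$Z_k=f_k(Z_{\mathrm{pa}(k)},\varepsilon_k),\qquad k\in[q].$$
The coordinates of $\varepsilon$ may be dependent. The outcome is $Y=h(Z)\in\mathbb R^p$ for a continuous $h$. The main case is $Y=Z_{\mathcal X}$ for a set $\mathcal X\subseteq[q]$ of measured nodes.

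### 3.2 Actions and Contexts

A *linear action* chooses a target set $A\subseteq[q]$ and replaces the mechanism of each $k\in A$ by
$$Z_k=\langle\beta_k,Z_{\mathrm{pa}(k)}\rangle+\eta_k,$$
where the new noise $\eta$ is independent of $\varepsilon$. These are the actions in Theorem 1 of Ribot et al. The action is *perfect* if all $\beta_k=0$, and *deterministic* if $\eta$ is constant. A deterministic perfect action is a do-intervention, and we say that it *clamps* its targets.

A context $I_C=j$ is an event concerning the state $Z$ before the action. It enters only through the conditional law of $\varepsilon$. Writing $Y(i)$ for the outcome under action $i$, we set
$$L_{ij}=\mathbb E\,[\,Y(i)\mid I_C=j\,]\in\mathbb R^p .$$
We consider finitely many actions and contexts at a time, and always assume that these outcomes are integrable. The contexts in use need not cover all states. We view $L$ as a matrix with $p$ rows per action and one column per context.

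### 3.3 Counterfactual Rank

Under a deterministic action, each coordinate of the outcome is a function of $\varepsilon$, which we call a *response*.

**Definition 1.** The *response space* $W$ of a class of actions is the span of the responses of its deterministic members. The *counterfactual rank* is $\dim W$.

Each class that we consider is closed under replacing $\eta$ by a constant. For lower bounds we use the following assumption.

**Assumption 1.** Each map $e\mapsto f_k(z,e)$ is a bijection of $\mathbb R$, and $\varepsilon$ has full support in $\mathbb R^q$.

**Lemma 1.**

(a) *If $\dim W=r<\infty$, then for any actions in the class and any contexts,*
$$L_{ij}=U_i\mathbf w_j,\qquad U_i\in\mathbb R^{p\times r},\quad \mathbf w_j\in\mathbb R^r .$$
*If $W$ contains the constants, the first coordinate of $\mathbf w_j$ can be taken to be $1$, which gives a fixed action effect.*

(b) *Under Assumption 1, for every finite $n\le\dim W$ there are $n$ deterministic actions in the class and $n$ disjoint contexts of positive probability with $\operatorname{rank}L=n$.*

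Thus, under Assumption 1, the SCM induces an LFM of bounded rank precisely when its counterfactual rank is finite.

## 4 Theoretical Results

### 4.1 Linear Actions

**Definition 2.** The mechanism $f_k(z,e)$ is of *polynomial type* if it is a finite sum of terms
$$\psi(e)\prod_{\substack{l\in\mathrm{pa}(k)\\ l\text{ root}}}\varphi_l(z_l)\prod_{\substack{l\in\mathrm{pa}(k)\\ l\text{ internal}}}z_l^{\alpha_l},$$
with $\psi$ and $\varphi_l$ continuous and $\alpha_l\in\mathbb N=\{0,1,\dots\}$.

**Theorem 1.** *Let Assumption 1 hold and let $Y=Z_{\mathcal X}$. The counterfactual rank $r$ of the linear actions is finite if and only if $f_k$ is of polynomial type for every ancestor $k$ of $\mathcal X$. In that case each such $f_k$ has degree less than $r$ in each internal parent. The "if" direction does not need Assumption 1.*

*Proof sketch.* For sufficiency, sums and products preserve finite-dimensionality along the graph. For necessity, set an internal parent $Z_l$ to $a+bZ_m$, where $m$ is a parent of $l$. Differentiating $r$ times in $b$ produces $r+1$ independent elements of $W$, unless the degree in $z_l$ is less than $r$. ∎

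Linear mechanisms are of polynomial type, so Theorem 1 and Lemma 1 contain the factorization of Ribot et al. The degree bound makes their suggestion about low-degree polynomials precise. The restriction concerns internal parents only: a root or a noise term may enter through any continuous function.

### 4.2 Perfect Actions

The converse in Theorem 1 uses actions that change edge weights, possibly at measured nodes. We now allow only perfect actions, and we limit the number of targets.

**Assumption 2.** The mechanisms are $Z_k=g_k(Z_{\mathrm{pa}(k)})+\varepsilon_k$, where $g_k$ is real-analytic and depends on each of its arguments, and $g_k=0$ for roots. The map $h$ is real-analytic, and $\varepsilon$ has full support.

For $B\subseteq[q]$ and $x\in\mathbb R^q$, let $z^B(x)$ be the solution of
$$z_k=x_k\quad(k\in B),\qquad z_k=g_k(z_{\mathrm{pa}(k)})+x_k\quad(k\notin B).$$
The map $z^B$ is an analytic bijection of $\mathbb R^q$. Put $F_B=h\circ z^B$. This is the outcome as a function of the clamped values $x_B$ and the remaining noise. In particular, $F_\varnothing$ is the reduced form of the unperturbed system.

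An *exponential polynomial* is a linear combination of functions $t^\nu e^{\lambda t}$ with $\nu\in\mathbb N$ and $\lambda\in\mathbb C$. Let $\mathcal E$ be the algebra of finite sums of products $\prod_{k}\varphi_k(x_k)$, where $\varphi_k:\mathbb R\to\mathbb C$ is analytic for a root $k$ and is an exponential polynomial for an internal $k$.

Write $r_s$ for the counterfactual rank of the perfect actions with at most $s$ targets. A vector outcome has finite rank exactly when each coordinate does, so we state the next result for $p=1$.

**Theorem 2.** *Under Assumption 2, for every $1\le s\le q$,*
$$r_s<\infty\iff F_B\in\mathcal E\ \text{ for all } B \text{ with } |B|<s .$$
*For $s=1$ there is also a quantitative form. Let $\omega_k$ be the dimension of the span of the functions $x_k\mapsto F_\varnothing(x)$, together with their translates if $k$ is internal. Then*
$$\max_k\sqrt{\omega_k}\ \le\ r_1\ \le\ 1+\sum_k\omega_k .$$

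*Proof sketch.* Clamping $k$ shows that the outcome lies in a finite-dimensional space as a function of $Z_k$. Clamping a parent of $k$ translates $Z_k$. The two rank constraints together force a linear differential system with constant coefficients, whose solutions are exponential polynomials. Conversely, clamping one more node only translates one coordinate of $F_B$. ∎

For single-target actions, the existence of an LFM can therefore be read off from the unperturbed reduced form. For unrestricted targets we can describe the individual mechanisms. Call a function *additive* if it has the form
$$b_0+\sum_{l\text{ root}}\varphi_l(x_l)+\sum_{l\text{ internal}}b_lx_l .$$
Call an internal node $l$ *flat* if $g_m$ is additive for every internal ancestor $m$ of $l$, including $l$ itself.

**Theorem 3.** *Let Assumption 2 hold with $Y=Z_{\mathcal X}$, where $\mathcal X$ contains all its ancestors. The perfect actions have finite counterfactual rank if and only if each $g_k$, $k\in\mathcal X$, is a finite sum of products $\prod_{l\in\mathrm{pa}(k)}\varphi_l(z_l)$ in which $\varphi_l$ is*

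- *any analytic function, if $l$ is a root;*
- *an exponential polynomial, if $l$ is flat;*
- *a polynomial, otherwise.*

When the rank is finite, SI is exact under its usual span conditions (Squires et al., 2022, Theorem 1). When the rank is infinite, no finite number of donors makes it exact.

**Corollary 1.** *Under Assumption 2, suppose that the condition in Theorem 2 fails. Then there is a set $A$ with $|A|\le s$ for which the following holds for every $n\ge1$. Take actions $\mathrm{do}(Z_A=a_i)$ and contexts $Z=z_j$, for $0\le i,j\le n$. For Lebesgue-almost every choice of the $a_i$ and $z_j$, SI returns the wrong value of $L_{00}$ when given all other entries exactly.*

### 4.3 Sharp Ranks for Polynomial Models

A *degree-$d$ SCM* has mechanisms $Z_k=g_k(Z_{\mathrm{pa}(k)})+\varepsilon_k$, with $g_k$ a polynomial of degree at most $d$. A *degree-$d$ action* replaces some of the $g_k$ by other such polynomials. At each target it either keeps $\varepsilon_k$ or replaces it by new noise. For $d\ge1$ define
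$$N(q,d)=\#\Big\{\alpha\in\mathbb N^q:\ \sum_{k=1}^q\alpha_kd^{k-1}\le d^{q-1}\Big\}.$$

**Theorem 4.**

(a) *For a degree-$d$ SCM with $Y=Z_{\mathcal X}$, the degree-$d$ actions have counterfactual rank at most $N(q,d)$. Equality holds if $q\in\mathcal X$ and the graph contains the path $1\to2\to\dots\to q$. Moreover $N(q,1)=q+1$, and*
$$q^{-q}d^{q(q-1)/2}\le N(q,d)\le 2^qd^{q(q-1)/2}.$$

(b) *For $d\ge2$ and $q\ge3$, some degree-$d$ SCM with one measured node has rank at least $N(\lfloor q/3\rfloor,d)$ under do-interventions alone.*

(c) *For a linear SCM and a scalar polynomial $h$ of degree at most $d$, the linear actions have rank at most $\binom{q+d}{d}$. For fixed $s,d\ge1$, the largest value of $r_s$ over such models is $\Theta(q^{\min(s,d)})$.*

For $d=1$, part (a) is the bound of Ribot et al. For $d=2$ the exact values are $2,4,10,36,202,\dots$. By (a) and (b), the worst-case rank is $d^{\Theta(q^2)}$ for each fixed $d\ge2$, even with do-interventions. Part (c) answers their question on varying targets. When the conditional moments of $\varepsilon$ up to degree $d$ exist, they form a context factor that serves all target sets at once.

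## 5 Examples

**Example 1 (The action class matters).** Let $Z_1=\varepsilon_1$, $Z_2=\tanh Z_1+\varepsilon_2$ and $Y=Z_3=\varphi(Z_2)+\varepsilon_3$. If $\varphi$ is a polynomial, the linear actions have finite rank. If $\varphi=\sin$, the perfect actions have finite rank but the linear actions do not. If $\varphi=\tanh$, then already $r_1=\infty$.

**Example 2 (Each number of targets gives a different class).** Take roots $Z_1,Z_2$ and nodes $M_1,\dots,M_s$. Put $R_t=Z_1Z_2-\sum_{u\le t}M_u$, and let $M_t=R_{t-1}+\varepsilon_{M_t}$ and $Y=e^{R_s}$. If $M_t$ is not clamped, then $R_t=-\varepsilon_{M_t}$. Hence $F_B$ is the exponential of a linear form whenever $|B|<s$. Clamping every $M_t$ leaves a factor $e^{x_1x_2}$, so this $F_B$ is not in $\mathcal E$. Thus $r_s<\infty$ and $r_{s+1}=\infty$.

**Example 3 (Smoothness cannot replace analyticity in Theorem 2).** Let $g$ and $c$ be nonzero smooth functions with disjoint supports. Take $Z_1=\varepsilon_1$, $Z_2=g(Z_1)+\varepsilon_2$ and $Y=c(Z_1)\tanh Z_2$. The responses to perfect actions are spanned by $1$, $c(\varepsilon_1)$, $\tanh\varepsilon_2$ and $c(\varepsilon_1)\tanh\varepsilon_2$. Yet $F_\varnothing$ is not an exponential polynomial in $x_2$.

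**Example 4 (Theorem 3 needs measured ancestors).** Take roots $Z_1,Z_2$, and let $Z_3=\log(1+Z_1^2Z_2^2)+\varepsilon_3$ and $Y=Z_4=e^{Z_3}+\varepsilon_4$. Every $F_B$ lies in $\mathcal E$, so the rank is finite, although node 3 is not flat.

## 6 Discussion

Whether an SCM induces a factor model depends on where its nonlinearities sit and on what the actions can change. Functions of a single root are unrestricted. Functions of an internal node must be polynomial if actions can rescale edges. If actions only clamp variables, exponentials and sinusoids can also occur.

**Limitations and Future Work.** Our converses use contexts that may depend on the whole state, so a fixed small set of context markers could allow more models. We do not classify perfect actions under non-additive noise. Our results also concern exact rank. An SCM of infinite rank may still be well approximated by an LFM, and the error in Corollary 1 may be small.

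## Appendix A. Proofs

**Notation.** For a function $F$ of several variables and a set $S$ of them, $V_S(F)$ is the span of the *sections* $x_S\mapsto F(x_S,x_{S^c})$ as $x_{S^c}$ varies. Since row rank equals column rank, $\dim V_S(F)=\dim V_{S^c}(F)$. For two variables we call this number the *rank* of $F$. We write $V_k$ for $V_{\{k\}}$, $B+k$ for $B\cup\{k\}$, $g_k(z)$ for $g_k(z_{\mathrm{pa}(k)})$, and $D$ for differentiation in one variable. We often use that a finite-dimensional function space is closed under pointwise limits.

### A.1 Linear Algebra

**Proof of Lemma 1.** (a) Suppose there are $n$ contexts. Let $W_0\subseteq W$ consist of the functions that are integrable in all of them. Choose a basis $(\psi_u)$ of $W_0$, starting with $1$ if $1\in W$. Put $\mathbf w_j=(\mathbb E[\psi_u(\varepsilon)\mid I_C=j])_u$, padded with zeros to length $r$. Let $T\subseteq\mathbb R^n$ be the row space of the matrix $(\mathbf w_1\cdots\mathbf w_n)$.

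Fix an action and an outcome coordinate. By Fubini's theorem, for almost every value of $\eta$ the response lies in $W_0$, so its vector of conditional means lies in $T$. The average of this vector over $\eta$ is the corresponding row of $L$, and it also lies in $T$. This gives $U_i$.

(b) Take linearly independent responses $R_1,\dots,R_n$, and points $e_1,\dots,e_n$ with $\det(R_i(e_j))\ne0$. Let $K_j$ be disjoint closed balls around the $e_j$. The map $\varepsilon\mapsto Z$ is continuous and injective, so $\{\varepsilon\in K_j\}$ is the event that $Z$ lies in a certain compact set. It has positive probability. As the balls shrink, $\mathbb E[R_i(\varepsilon)\mid\varepsilon\in K_j]\to R_i(e_j)$, so the determinant is eventually nonzero. ∎

**Lemma 2.**

(a) *If $V_k(F)$ is finite-dimensional for each $k\in S$, then $V_S(F)\subseteq\bigotimes_{k\in S}V_k(F)$.*

(b) *If $k\notin S$, and $V_S(F)$ and $V_{S+k}(F)$ have dimension at most $r$, then $\dim V_k(F)\le r^2$.*

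*Proof.* If $\dim V_S(F)=\rho<\infty$, there are points $y_1,\dots,y_\rho$ and a basis $(\psi_u)$ of $V_S(F)$ with $\psi_u(y_v)=\delta_{uv}$. Then
$$F(x)=\sum_{u=1}^{\rho}\psi_u(x_S)\,F(y_u,x_{S^c}).\tag{1}$$
For (a), apply (1) to one variable at a time. For (b), identity (1) places every $k$-section of $F$ in $\sum_u\{G(y_u,\cdot):G\in V_{S+k}(F)\}$. ∎

### A.2 Proof of Theorem 1

**Lemma 3.** *Let $G:\mathbb R^2\to\mathbb R$ be continuous. Suppose that the functions $t\mapsto G(a+bt,t)$, for $a,b\in\mathbb R$, span a space $W'$ of dimension at most $r$. Then every $G(\cdot,t)$ is a polynomial of degree less than $r$.*

*Proof.* Let $\tilde G$ be the convolution of $G$ in its first variable with a smooth compactly supported kernel. Approximating by Riemann sums shows that $t\mapsto\tilde G(a+b(t-t_0),t)$ lies in $W'$ for all $a,b,t_0$. Differentiating $r$ times in $b$ at $b=0$ gives
$$(t-t_0)^r\gamma(t)\in W',\qquad\text{where }\gamma(t)=\partial_1^r\tilde G(a,t).$$
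As $t_0$ varies, the powers $(t-t_0)^r$ span all polynomials of degree at most $r$. So $\gamma,t\gamma,\dots,t^r\gamma\in W'$. If the continuous function $\gamma$ were nonzero somewhere, these $r+1$ functions would be independent. Hence $\partial_1^r\tilde G\equiv0$. Letting the kernel approach a point mass finishes the proof. ∎

**Sufficiency.** Let $W_k$ be the span of the responses of $Z_k$. We show by induction that $\dim W_k<\infty$ for every ancestor $k$ of $\mathcal X$.

If an action targets $k$, its response lies in $\mathbb R+\sum_{l\in\mathrm{pa}(k)}W_l$. Otherwise, consider one of the finitely many terms in Definition 2. The factor $\psi(\varepsilon_k)$ does not depend on the action. For a root $l$, the factor $\varphi_l(Z_l)$ is either constant or equal to $\varphi_l(f_l(\varepsilon_l))$. For an internal $l$, the factor $Z_l^{\alpha_l}$ lies in the span of the $\alpha_l$-fold products from $W_l$. Each factor thus lies in a finite-dimensional space that does not depend on the action, and so does their product.

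**Necessity.** Let $\dim W=r<\infty$ and let $k$ be an ancestor of $\mathcal X$. Choose a path $k=k_0\to\dots\to k_u\in\mathcal X$. Any deterministic linear action on nodes before $k$ can be extended by setting $Z_{k_v}=Z_{k_{v-1}}$ for $1\le v\le u$. Therefore $W$ contains the response of $Z_k$ to every such action. We bound the sections of $f_k(z,e)$ in each argument.

*The noise.* Clamp all nodes before $k$. The responses are $f_k(z,\varepsilon_k)$, so $\dim V_e(f_k)\le r$.

*A root parent $l$.* Clamp all nodes before $k$ except $l$. Since $f_l$ is a bijection, $\dim V_{\{l,e\}}(f_k)\le r$. Lemma 2(b) gives $\dim V_l(f_k)\le r^2$.

*An internal parent $l$.* Choose a parent $m$ of $l$. Clamp the nodes before $k$, other than $l$ and $m$, at arbitrary fixed values, and fix $\varepsilon_k=e$. Leave $m$ untouched and set $Z_l=a+bZ_m$. The value $t=Z_m$ is a bijective function of $\varepsilon_m$ that does not depend on $(a,b)$. The response is $G(a+bt,t)$, where $G(z_l,z_m)$ is $f_k$ with its other arguments fixed. If $m$ is not a parent of $k$, then $G$ ignores its second argument. By Lemma 3, $V_l(f_k)$ consists of polynomials of degree less than $r$.

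Lemma 2(a) now shows that $f_k$ is of polynomial type, with the stated degree bound. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *Let $G(z,t)$ be analytic on $\mathbb R^2$, with $V=V_z(G)$ finite-dimensional. Let $u:\mathbb R\to\mathbb R$ be analytic and nonconstant. If $H(e,t)=G(e+u(t),t)$ has rank at most $\rho$, then $V+DV+\dots+D^{\rho-1}V$ is closed under $D$.*

*Proof.* We may assume $G\ne0$. Write $G(z,t)=\sum_a\varphi_a(z)c_a(t)$, where $(\varphi_a)$ is a basis of $V$. The $c_a$ are analytic and linearly independent, hence independent on every interval.

Let $n\le\rho$ be the rank of $H$. A basis of $V_t(H)$ consists of independent analytic functions, so its Wronskian is not identically zero. Choose an interval $J$ on which neither this Wronskian nor $u'$ vanishes. There are then functions $b_\nu$ on $J$ with
$$\partial_t^nH(e,t)=\sum_{\nu<n}b_\nu(t)\,\partial_t^\nu H(e,t)\qquad(e\in\mathbb R,\ t\in J).\tag{2}$$
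Fix $t\in J$, and regard each derivative as a function of $z=e+u(t)\in\mathbb R$. By the chain rule,
$$\partial_t^\nu H\in u'(t)^\nu\sum_ac_a(t)\,D^\nu\varphi_a+\sum_{\mu<\nu}D^\mu V .$$
So (2) gives $\sum_ac_a(t)D^n\varphi_a\in\sum_{\mu<n}D^\mu V$. The vectors $(c_a(t))_a$, for $t\in J$, span $\mathbb R^{\dim V}$. Therefore $D^nV\subseteq\sum_{\mu<n}D^\mu V$. The latter space is thus closed under $D$, and it equals $\sum_{\mu<\rho}D^\mu V$. ∎

A basis $\varphi$ of a finite-dimensional space closed under $D$ solves $\varphi'=M\varphi$ for a constant matrix $M$. Such a space therefore consists of exponential polynomials and is closed under translation.

**Proof of Theorem 2.** We may assume $h\not\equiv0$. The responses to do-interventions on $A$ span $V_{A^c}(F_A)$. Hence
$$\max_{|A|\le s}\dim V_A(F_A)\ \le\ r_s\ \le\ \sum_{|A|\le s}\dim V_A(F_A).\tag{3}$$
For $k\notin B$, the definition of $z^B$ gives
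$$F_B(x)=F_{B+k}\big(x_1,\dots,x_k+g_k(z^B(x)),\dots,x_q\big).\tag{4}$$
The shift in (4) depends only on $x_1,\dots,x_{k-1}$. So each $k$-section of either function is a translate of a $k$-section of the other. For a root $k$, the two functions coincide.

*Sufficiency.* Let $|A|\le s$ and $k\in A$. Then $F_{A\setminus\{k\}}\in\mathcal E$. The translates of finitely many exponential polynomials span a finite-dimensional space, so (4) shows that $V_k(F_A)$ is finite-dimensional. Lemma 2(a) and (3) give $r_s<\infty$.

*Necessity.* Let $r=r_s<\infty$.

*Step 1: $\dim V_k(F_A)\le r^2$ whenever $|A|\le s$ and $k\in A$.*

Let $S$ be a final segment of $A$ in the topological order. Then $F_A(x)=F_S(x')$, where $x'_l=x_l-g_l(z^A(x))$ for $l\in A\setminus S$, and $x'_l=x_l$ otherwise. These shifts do not involve $x_S$. Thus $V_S(F_A)\subseteq V_S(F_S)$, which has dimension at most $r$ by (3). Apply this to $S=A\cap\{k+1,\dots,q\}$ and to $S+k$, and use Lemma 2(b).

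*Step 2: if $|B|<s$ and $k\notin B$ is internal, then $V_k(F_{B+k})$ and $V_k(F_B)$ lie in a finite-dimensional space closed under $D$.*

Let $m$ be the largest parent of $k$. Put $V=V_k(F_{B+k})$ and $\rho=\dim V_m(F_{B+m})$. By Step 1, $\dim V$ and $\rho$ are finite. Fix the vector $y$ of all coordinates other than $x_k$ and $x_m$, and define
$$G(z,t)=F_{B+k}(x_k=z,\,x_m=t,\,y),\qquad H(e,t)=F_B(x_k=e,\,x_m=t,\,y).$$
By (4), $H(e,t)=G(e+u(t),t)$ with $u(t)=g_k(z^B(x))$.

We check the hypotheses of Lemma 4. We have $z^B_m=t+c$, where $c$ depends only on $y$. By (4) at node $m$, or trivially if $m\in B$, every $H(e,\cdot)$ is a translate by the same $c$ of an element of $V_m(F_{B+m})$. So $H$ has rank at most $\rho$.

The other parents of $k$ precede $m$, so $u'(t)=(\partial_mg_k)(z^B(x))$. This is a nonzero analytic function of $x$, because $g_k$ depends on $z_m$ and $z^B$ is onto. Hence $u$ is nonconstant for a dense set of $y$.

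Lemma 4 applies to each such $y$. By continuity, the corresponding spaces $V_z(G)$ together span $V$. It follows that $\bar V=\sum_{\nu<\rho}D^\nu V$ is closed under $D$, and
$$\dim\bar V\le\rho\dim V.\tag{5}$$
Since $\bar V$ is closed under translation, it also contains $V_k(F_B)$.

*Step 3: conclusion.*

Let $|B|<s$. For a root $k$, the space $V_k(F_B)=V_k(F_{B+k})$ is finite-dimensional by Step 1. For an internal $k$, Step 2 applied to $B\setminus\{k\}$ shows that $V_k(F_B)$ is a finite-dimensional space of exponential polynomials. By Lemma 2(a), $F_B\in\mathcal E$.

*The bounds for $s=1$.* By (4), $\dim V_k(F_{\{k\}})\le\omega_k$, so (3) gives the upper bound. For a root, $\omega_k\le r_1$. For an internal node, use (5) with $B=\varnothing$. Both factors are at most $r_1$ by (3), so $\omega_k\le r_1^2$. ∎

**Proof of Corollary 1.** By Theorem 2 and (3), $V_A(F_A)$ is infinite-dimensional for some $A$ with $|A|\le s$. The context $Z=z_j$ fixes the noise at $e_j=(z^\varnothing)^{-1}(z_j)$, which is analytic in $z_j$. Hence $L_{ij}=F_A(a_i,(e_j)_{A^c})$. Every minor of $L$ is then an analytic function of the $a_i$ and $z_j$ that is not identically zero, so it is nonzero almost everywhere.

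Let $M=(L_{ij})_{i,j\ge1}$. When $M$ is invertible, SI predicts $\hat L_{00}=L_{0,[n]}M^{-1}L_{[n],0}$. By the Schur complement formula, $L_{00}-\hat L_{00}=\det L/\det M$, which is nonzero almost everywhere. ∎

### A.4 Proof of Theorem 3

We use the following theorem of Ax (1971). If $v_1,\dots,v_n\in x\,\mathbb C[[x]]$, with $n\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(v_1,\dots,v_n,e^{v_1},\dots,e^{v_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

**Lemma 5.** *If $u$, $c$ and $ce^{\lambda u}$ lie in $\mathcal E$, where $c\not\equiv0$ and $\lambda\in\mathbb C\setminus\{0\}$, then $u$ is additive.*

*Proof.* First suppose that $u$, $c\not\equiv0$ and $ce^{\lambda u}$ are analytic functions of $(x,y)\in\mathbb R^2$ of finite rank. We claim that $\partial_x\partial_yu=0$.

The Taylor series at $0$ of the $x$-sections of the three functions generate a finitely generated field $K$ over $\mathbb C$. Choose an interval $J$ such that $c(\cdot,y)\not\equiv0$ for $y\in J$, and put $v_y=\lambda(u(\cdot,y)-u(0,y))$. For $y\in J$, both $v_y$ and $e^{v_y}$ lie in $K$. Since $K$ has finite transcendence degree, Ax's theorem shows that these $v_y$ span a finite-dimensional space over $\mathbb Q$. In particular, they form a countable set.

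For each $x$, the continuous map $y\mapsto v_y(x)$ thus has countable image on $J$, so it is constant there. Hence $\partial_x\partial_yu$ vanishes on $\mathbb R\times J$, and by analyticity it vanishes everywhere.

Now return to $q$ variables. For $l\ne m$, fix the other coordinates in the dense set where $c$ does not vanish identically in $(x_l,x_m)$. The claim and continuity give $\partial_l\partial_mu\equiv0$. For an internal $l$, fix the other coordinates in the same way and substitute $x_l=x+y$. An exponential polynomial in $x+y$ has finite rank, so the claim gives $\partial_l^2u\equiv0$. Therefore $u$ is additive. ∎

**Proof of Theorem 3.** Nodes outside $\mathcal X$ do not affect the outcome, so assume $\mathcal X=[q]$. By Theorem 2, the rank is finite exactly when
$$z_k^B\in\mathcal E\quad\text{for all }k\text{ and all }B.\tag{6}$$
Here the case $B=[q]$ holds trivially.

*Sufficiency.* Fix $B$. By induction along the graph, $z_l^B$ is additive for every flat $l$. Any exponential polynomial of an additive function lies in $\mathcal E$. For a root $l$ we have $\varphi_l(z_l^B)=\varphi_l(x_l)\in\mathcal E$. Since $\mathcal E$ is an algebra, (6) follows by induction on $k$.

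*Necessity.* Assume (6). Taking $B=[q]\setminus\{k\}$ shows that $g_k\in\mathcal E$. For an internal parent $l$ of $k$, there is thus a unique finite expansion
$$g_k(z)=\sum_{\lambda,\nu}z_l^\nu e^{\lambda z_l}c_{\lambda,\nu}(z),$$
where the $c_{\lambda,\nu}$ do not depend on $z_l$. By Lemma 2(a), it suffices to show that $l$ is flat if some $\lambda\ne0$ occurs. Fix such a $\lambda$, and the largest $\nu$ with $c_{\lambda,\nu}\not\equiv0$.

Call an internal node $m$ *good* if $g_m(z^B(x))$ is additive in $x$ for every $B\subseteq[m-1]$. We first show that $l$ is good. Given $B\subseteq[l-1]$, put
$$B'=B\cup\{l+1,\dots,k-1\},\qquad u=g_l(z^B),\qquad c=c_{\lambda,\nu}(z^{B'}).$$
Then $u=z_l^B-x_l\in\mathcal E$, and $c\not\equiv0$ because $z^{B'}$ is onto.

The nodes before $k$ other than $l$ take the same values under $B'$ and $B'+l$, and these values do not involve $x_l$. Node $l$ takes the value $x_l+u$ under $B'$, and $x_l$ under $B'+l$. So the coefficient of $x_l^\nu e^{\lambda x_l}$ is $ce^{\lambda u}$ in $z_k^{B'}$, and is $c$ in $z_k^{B'+l}$. By (6), both coefficients lie in $\mathcal E$. Lemma 5 shows that $u$ is additive, so $l$ is good.

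It remains to show that every good node $l$ is flat, which we do by induction on $l$. Taking $B=[l-1]$ shows that $g_l$ is additive. Let $m$ be an internal parent of $l$. Its coefficient $b_m$ in $g_l$ is nonzero by Assumption 2. For $B\subseteq[m-1]$, put $B''=B\cup\{m+1,\dots,l-1\}$. Then
$$g_l(z^{B''})-g_l(z^{B''+m})=b_m\,g_m(z^B).$$
The left side is additive because $l$ is good. So $m$ is good, and hence flat by induction. Thus $l$ is flat. ∎

### A.5 Proof of Theorem 4

**(a)** Give $\varepsilon_k$ the weight $d^{k-1}$. By induction on $k$, every response of $Z_k$ is a polynomial in $\varepsilon$ of weighted degree at most $d^{k-1}$. There are $N(q,d)$ monomials of weight at most $d^{q-1}$, which gives the upper bound.

For equality, consider the actions that leave node 1 untouched and set $Z_k=b_k(Z_{k-1}+a_k)^d+\varepsilon_k$ for $k\ge2$. Let $T_k(n)$ be the span of the powers $Z_k^\nu$, for $\nu\le n$, over these actions. We claim that $T_k(n)$ contains every monomial in $\varepsilon_1,\dots,\varepsilon_k$ of weight at most $nd^{k-1}$.

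This is clear for $k=1$. For $k\ge2$, extracting coefficients in $b_k$ from $Z_k^n$ shows that
$$\varepsilon_k^t(Z_{k-1}+a_k)^{d(n-t)}\in T_k(n)\qquad(0\le t\le n).$$
Extracting coefficients in $a_k$ then gives $\varepsilon_k^t\,T_{k-1}(d(n-t))\subseteq T_k(n)$. In a monomial of weight at most $nd^{k-1}$ with exponent $t$ on $\varepsilon_k$, the remaining factor has weight at most $d(n-t)\cdot d^{k-2}$. The claim follows by induction. Taking $k=q$ and $n=1$ gives equality, since $T_q(1)\subseteq W$.

For $d=1$ the admissible $\alpha$ are zero and the unit vectors, so $N(q,1)=q+1$. In general, every $\alpha$ with all $\alpha_k\le d^{q-k}/q$ is admissible, and every admissible $\alpha$ has $\alpha_k\le d^{q-k}$. Counting the two boxes gives the estimates.

**(b)** Let $n=\lfloor q/3\rfloor$. For $t\in[n]$, take roots $A_t,E_t$ and nodes
$$C_t=C_{t-1}^d+A_tE_t+\varepsilon_{C_t},$$
where $C_0$ is the constant $1$. Leave any other nodes isolated, and measure $C_n$. Clamp $A_t=a_t$ for all $t$, and restrict the responses to the subspace where every $\varepsilon_{C_t}=0$. They become $P_n(a_1E_1,\dots,a_nE_n)$, where $P_0=1$ and $P_t=P_{t-1}^d+x_t$. Extracting coefficients in $a$ shows that their span contains each monomial of $P_n(E)$.

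All coefficients are nonnegative, so there is no cancellation in
$$P_t^\nu=\sum_{\mu\le\nu}\binom\nu\mu x_t^\mu P_{t-1}^{d(\nu-\mu)}.$$
As in (a), induction shows that $P_t^\nu$ contains every monomial in $x_1,\dots,x_t$ of weight at most $\nu d^{t-1}$. Hence $P_n$ has at least $N(n,d)$ monomials.

**(c)** Under a deterministic linear action, $Z$ is affine in $\varepsilon$. Every response is therefore a polynomial of degree at most $d$, which gives the bound $\binom{q+d}d$. Each $F_A$ also has degree at most $d$, so (3) gives
$$r_s\le\sum_{t\le s}\binom qt\binom{t+d}{d}.$$
Together these bounds show that $r_s=O(q^{\min(s,d)})$.

For the lower bound, let $t=\min(s,d)$ and $q\ge2t$. Take the graph with no edges, and choose $t$ disjoint blocks of $\lfloor q/t\rfloor$ nodes. Let $h=\prod_{u=1}^tS_u$, where $S_u$ is the sum of the variables in block $u$. Clamping one node $k_u$ of each block at zero gives the response $\prod_u(S_u(\varepsilon)-\varepsilon_{k_u})$. Within a block of size at least two, the forms $S_u(\varepsilon)-\varepsilon_k$ are linearly independent. The blocks use disjoint variables, so the $\lfloor q/t\rfloor^t$ products are independent as well. ∎
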